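# CONVEXITY OF THE DUAL REGION IN VECTOR MINIMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask when the feasible region of the Mond-Weir dual, projected on the primal variables, is convex for every feasible system of linear constraints. The weighted objectives are assumed continuously differentiable and strictly pseudoconvex. For fixed weights and at least three variables, this happens exactly when the gradient of the objective everywhere has the direction of the gradient of one convex quadratic. If it happens for all positive weights, then either all weighted objectives have the same gradient directions or the criteria are themselves quadratic. For two variables and an objective with an unconstrained minimiser, the answer is a class of norms described by a sharp curvature inequality. An application to fractional problems is given.

## 1. INTRODUCTION

Let $S\subseteq R^n$, $n\ge2$, be open and convex, and let $f:S\to R^k$ be continuously differentiable. We study the linearly constrained problem

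$$(P)\qquad \text{minimise } f(x)\ \text{ subject to }\ g(x)=Bx-d\le0,\quad x\in S,$$

and its Mond-Weir type dual

$$(D)\qquad \text{maximise } f(y)\ \text{ subject to }\ \lambda^T\nabla f(y)+\mu^TB=0,\quad \mu^Tg(y)\ge0,\quad \lambda>0,\ \mu\ge0,\ y\in S.$$

Mond and Weir [9] introduced this dual for $k=1$, and Weir [11] treated vector problems. Gulati and Talaat [5] showed that, if $\lambda^Tf$ is pseudoconvex, each dual feasible $(y,\lambda,\mu)$ gives a lower bound $\lambda^Tf(y)$ for the weighted primal objective. They applied their results to ratios with a common denominator. The dual is usually nonconvex even when the primal is convex, as Li, Lin and Zhu [7] point out. By contrast, Dorn's dual [3] of a convex quadratic program has linear constraints.

Let $Y_\lambda(g)$ be the set of $y$ for which $(y,\lambda,\mu)$ is dual feasible for some $\mu$, and put $Y(g)=\bigcup_{\lambda>0}Y_\lambda(g)$. For which objectives are these regions convex, whatever the linear constraints? In other words, when is an average of dual points always a dual point? The question does not seem to have been considered.

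Here we answer it for strictly pseudoconvex objectives. For fixed $\lambda$ and $n\ge3$, only convex quadratics and functions with the same gradient directions qualify (Theorem 3.1). For $n=2$, among objectives with an unconstrained minimiser, we obtain the norms whose Cartan scalar is at most 2 in absolute value (Theorem 3.2). If all weights are required to work, and the weighted objectives do not all have the same gradient directions, then for $n\ge3$ the criteria must be quadratic polynomials (Theorem 3.3). For $C^2$ criteria whose weighted sums have unconstrained minimisers, not all equal, a single constraint forces the same conclusion, even in the plane (Theorem 3.4). Theorem 3.5 treats the union $Y(g)$.

The closest earlier results are geometric. When the objective is the square of a norm, Theorem 3.1 reduces to the characterisation of ellipsoids by plane shadow boundaries, due to Blaschke [2] and used by James [6] to characterise inner product spaces. Our theorem assumes no homogeneity, symmetry or minimiser, and $S$ may be arbitrarily small. Lemma 2 is a form of the familiar link between homotheticity and straight expansion paths; compare Gorman [4].

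## 2. PRELIMINARIES

Vector inequalities are understood componentwise. A *quadratic* is a polynomial of degree at most two. We write $F_\lambda=\lambda^Tf$, and all scalar functions on $S$ are continuously differentiable.

A function $F$ is *strictly pseudoconvex* if $x\ne y$ and $\nabla F(y)(x-y)\ge0$ imply $F(x)>F(y)$. Such a function is quasiconvex (see Mangasarian [8]), is constant on no segment, and has at most one critical point. A critical point $c$ is its minimiser, and $\nabla F(y)(y-c)>0$ for $y\neq c$.

Two functions are *equivalent* if, at every point of $S$, the gradient of one is a positive multiple of the gradient of the other. For example, $F$ is equivalent to $h\circ F$ if $h'>0$.

A system $g$ is *feasible* if $g(x)\le0$ for some $x\in S$. We write $Y_F(g)$ for the dual region of the scalar objective $F$. We say that $F$ has *property* $(C_m)$ if $Y_F(g)$ is convex for every feasible system of at most $m$ affine constraints. Equivalent functions have the same dual regions.

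**LEMMA 1.** *For feasible $g$,*

$$(1)\qquad Y_F(g)=\{y\in S:\ \nabla F(y)(x-y)\ge0\ \text{ for all } x\in R^n \text{ with } g(x)\le0\}.$$

*Property $(C_2)$ implies $(C_m)$ for every $m$. Convex quadratics have these properties.*

PROOF: Formula (1) is the duality theorem for the linear program of minimising $\nabla F(y)x$ subject to $Bx\le d$. Given $y_0,y_1\in Y_F(g)$, consider the two constraints

$$(2)\qquad \tilde g_j(x)=-\nabla F(y_j)(x-y_j)\le0,\qquad j=0,1.$$

Every solution of $g\le0$ satisfies them. Therefore $y_0,y_1\in Y_F(\tilde g)\subseteq Y_F(g)$, and $(C_2)$ gives $[y_0,y_1]\subseteq Y_F(g)$. Finally, if $F$ is a convex quadratic, each inequality in (1) is concave in $y$. □

By a *gauge* we mean the Minkowski functional of a compact, strictly convex body with $C^1$ boundary and with the origin in its interior.

**LEMMA 2.** *Let $F$ be strictly pseudoconvex with minimiser $c\in S$. Then $F$ has $(C_1)$ if and only if it is equivalent to $p(\cdot-c)^2$ for some gauge $p$.*

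PROOF: Assume $(C_1)$ and let $y\ne c$. The dual region of the constraint $\nabla F(y)(x-y)\ge0$ contains $c$ and $y$, and hence $[c,y]$. So $\nabla F$ has constant direction on each ray from $c$. For small $\delta>0$, the set $K=\{F\le F(c)+\delta\}$ is a compact, strictly convex body with $C^1$ boundary. Let $p$ be the gauge of $K-c$. The gradients of $F$ and $p(\cdot-c)$ have the same direction on the boundary of $K$, and therefore on $S\setminus\{c\}$.

Conversely, take a constraint $u^Tx\ge t$ with $u\neq0$. Its dual region consists of $c$ and the points $y\in S$ with $u^Ty\le t$ on the unique ray from $c$ where the gradient has direction $u$. Since $u^Ty$ increases along that ray, the region is convex. For $u=0$ the region is $\{c\}$. □

We shall use the following local form of the fundamental theorem of projective geometry; see Shiffman [10].

**LEMMA 3.** *Let $U\subseteq R^m$ be open and convex, with $m\ge2$. A continuous injective map $U\to R^m$ which sends every segment into a line is the restriction of a projective transformation.*

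For vector fields $V,W$, we write $V\wedge W$ for the array of $2\times2$ minors $V_iW_j-V_jW_i$.

**LEMMA 4.** *Let $W$ be an affine vector field whose values do not lie on one line through the origin. Then its components have no nonconstant common factor. Every polynomial field $V$ with $V\wedge W\equiv0$ equals $HW$ for a polynomial $H$. If $V$ is affine, then $H$ is constant.*

PROOF: A nonconstant common factor would make $W$ a scalar function times a fixed vector. Write $V=(Q/P)W$ with coprime polynomials $P,Q$. Then $P$ divides every component of $W$, so it is constant. The last assertion follows by comparing degrees. □

Lemma 4 applies to $W=\nabla q$ whenever the quadratic $q$ is equivalent to a strictly pseudoconvex function, since otherwise that function would be constant on some segment.

**LEMMA 5.** *Suppose that $G_0$, $G_1$ and all $G_0+\tau G_1$, $\tau>0$, are strictly pseudoconvex and that each is equivalent to a convex quadratic. If $G_0$ and $G_1$ are not equivalent, then both are convex quadratics.*

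PROOF: Write $\nabla G_j=\rho_jV_j$, where $V_j=\nabla q_j$ for a convex quadratic $q_j$. The factor $\rho_j$ is positive and continuous away from the critical point of $G_j$. Let $W_\tau$ be the corresponding affine field for $G_0+\tau G_1$.

Put $\Omega=V_0\wedge V_1$. If $\Omega\equiv0$, Lemma 4 makes $V_1$ a constant multiple of $V_0$. The constant is positive, because both Hessians are positive semidefinite and nonzero, and then $G_0,G_1$ are equivalent. Hence $O=\{y\in S:\Omega(y)\ne0\}$ is open and dense in $S$.

On $O$, put $r=\rho_1/\rho_0$. Then $W_\tau$ is a positive multiple of $V_0+\tau rV_1$. Thus $V_0\wedge W_\tau=-\tau r\,V_1\wedge W_\tau$ and $V_1\wedge W_\tau\ne0$, so $r$ is a rational function. Write $r=Q/P$ with $P,Q$ coprime. By Lemma 4 there are nonzero polynomials $H_\tau$ with

$$(3)\qquad PV_0+\tau QV_1=H_\tau W_\tau,\qquad \tau>0.$$

Taking wedge products with $V_1$ and $V_0$ shows that $H_\tau$ divides $P\Omega$ and $Q\Omega$, and hence every component of $\Omega$. Up to constant factors there are only finitely many such divisors. So two different values of $\tau$ give the same divisor $H$. By (3), $H$ divides $PV_0$ and $QV_1$. By Lemma 4 it divides $P$ and $Q$, and so is constant. The same two instances of (3) now show that $PV_0$ and $QV_1$ are affine. Therefore $P$, $Q$ and $r$ are constant.

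Near a point of $O$, the functions $q_0,q_1$ form part of a coordinate system. Since $dG_j=\rho_j\,dq_j$, the factor $\rho_j$ depends there only on $q_j$. As $\rho_1=r\rho_0$, both factors are locally constant on $O$. A segment joining two points of $O$ leaves $O$ at only finitely many points, and after a small perturbation it avoids the critical points. Hence $\rho_0$ and $\rho_1$ are constant on $O$, and $\nabla G_j=\rho_j\nabla q_j$ on $S$ by continuity. □

## 3. CONVEXITY OF THE DUAL REGION

We first fix the weights and write $F$ for $\lambda^Tf$.

**THEOREM 3.1.** (Three or More Variables). *Let $n\ge3$ and let $F$ be strictly pseudoconvex. Then $F$ has $(C_2)$ if and only if it is equivalent to a convex quadratic.*

PROOF: Sufficiency is in Lemma 1. Assume $(C_2)$, and fix $y_*$ with $u=\nabla F(y_*)^T\ne0$. Choose $x_*=y_*+\varepsilon u\in S$, with $\varepsilon>0$, and an open ball $U\subseteq S$ about $y_*$ on which

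$$\nabla F(y)u>0,\qquad \nabla F(y)(x_*-y)>0.$$

For $y_0,y_1\in U$, the system (2) is satisfied by $x_*$, and its dual region contains $y_0$ and $y_1$. So for every $y\in[y_0,y_1]$ there are $\mu_0,\mu_1\ge0$, not both zero, such that

$$(4)\qquad \nabla F(y)=\mu_0\nabla F(y_0)+\mu_1\nabla F(y_1),$$

$$(5)\qquad \mu_0\nabla F(y_0)(y_0-y)+\mu_1\nabla F(y_1)(y_1-y)\ge0.$$

*Step 1. For $w\ne0$, the set $Z_w=\{y\in U:\nabla F(y)w=0\}$ is empty or a hyperplane section of $U$.*

By (4), the open sets $U_\pm=\{y\in U:\pm\nabla F(y)w>0\}$ are convex. Their union is dense in $U$, because $F$ is constant on no segment. Recall that a dense convex subset of an open convex set is the whole set. Thus, if one of $U_\pm$ is empty, the other is $U$. Otherwise a hyperplane separates them, and each fills the part of $U$ on its side.

*Step 2. Near $y_*$, the gradient is a positive multiple of an affine field.*

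Let $V$ be a subspace of dimension $j\in\{1,2\}$. By Step 1, the set $\{y\in U:\nabla F(y)\in V\}$, if nonempty, is the intersection of $U$ with an affine subspace of dimension at least $j$. That subspace contains no direction orthogonal to $V$, since $F$ would be constant in that direction. Its dimension is therefore exactly $j$.

The case $j=1$ shows that the fibres of the map

$$\nu(y)=\frac{\nabla F(y)}{\nabla F(y)u}$$

are chords of $U$. The case $j=2$ shows that any two of these chords are coplanar. Pairwise coplanar lines in projective space either lie in one plane or pass through one point. The chords cover $U$ and $n\ge3$, so their lines pass through a point $o$, possibly at infinity. Distinct chords are disjoint, so $o\notin U$.

Take a hyperplane $\Pi$ through $y_*$ whose projective closure misses $o$. On $\Pi\cap U$ the map $\nu$ is continuous and injective. It takes values in an affine hyperplane, and by (4) it sends segments into segments. By Lemma 3 it is projective on $\Pi\cap U$. Near $y_*$, the map $\nu$ is this restriction composed with central projection from $o$ onto $\Pi$. Hence $\nabla F(y)^T$ is a positive multiple of some $W(y)=Ay+b$ near $y_*$.

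*Step 3. The matrix $A$ is symmetric and positive semidefinite.*

The values of $W$ span $R^n$, since no $Z_w$ has interior points. In particular, $A$ has rank at least $n-1\ge2$.

Let $\omega=\sum W_i\,dy_i$. The function $F$ is constant along the flows of smooth vector fields annihilated by $\omega$. Differentiating along the commutator of two such flows shows that $dF$, and hence $\omega$, annihilates their bracket. Thus $\omega\wedge d\omega=0$ near $y_*$. The form $d\omega$ has constant coefficients and the values of $\omega$ span all covectors. So $\xi\wedge d\omega=0$ for every covector $\xi$. As $n\ge3$, this gives $d\omega=0$, that is, $A=A^T$.

Take a small $v$ such that $Av$ is not a multiple of $W(y_*)$. This excludes only a proper subspace. Put $y_0=y_*$, $y_1=y_*+v$ and $y=y_*+v/2$. The vectors $W(y_0)$ and $W(y_1)$ are independent, and $W(y)$ is their mean. So when (4) is written in terms of $W$, its two coefficients are equal and positive. Then (5) becomes

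$$v^T\bigl(W(y_1)-W(y_0)\bigr)=v^TAv\ge0.$$

By continuity and homogeneity this holds for all $v$.

*Step 4. One quadratic serves on all of $S$.*

Near each noncritical point, $F$ is equivalent to a convex quadratic. By Lemma 4, the gradients of two such quadratics on overlapping neighbourhoods differ by a positive constant factor. The set of noncritical points is connected, so a single convex quadratic $q$ serves on this set. If $F$ has a critical point $c$, then $\nabla q(y)(y-c)>0$ for $y\ne c$, whence $\nabla q(c)=0$. □

REMARK 1. By Lemma 2, two constraints cannot be replaced by one in Theorem 3.1. Strictness cannot simply be omitted either. For a linear fractional $F$, each inequality in (1) defines a half-space intersected with $S$. Yet $x_1/x_2$ is equivalent to no quadratic, by Lemma 4.

In the plane the answer is different. Parametrise the unit circle of a gauge $p$ by $\gamma(s)$ with $\det(\gamma,\gamma')=1$, so that $s$ is twice the area swept out from the origin. If the curve is $C^2$, then $\gamma''=-\kappa\gamma$ for a continuous function $\kappa\ge0$.

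**THEOREM 3.2.** (Two Variables). *Let $n=2$ and let $F$ be strictly pseudoconvex with minimiser $c\in S$. Then $F$ has $(C_2)$ if and only if it is equivalent to $p(\cdot-c)^2$, where $p$ is a norm whose unit circle is $C^2$, with $\kappa>0$ and*

$$(6)\qquad \bigl|\kappa(s_1)^{-1/2}-\kappa(s_2)^{-1/2}\bigr|\le2|s_1-s_2|\quad\text{for all } s_1,s_2.$$

PROOF: By Lemma 2 we may take $c=0$ and $F=p^2$ for a gauge $p$. For $x\in R^2$, put

$$T_x=\{0\}\cup\{y\ne0:\ p(y)\le\nabla p(y)x\}.$$

By (1) and Euler's identity, every dual region is an intersection of $S$ with sets $T_x$. For small $x$ we have $T_x\subseteq\{p\le p(x)\}\subseteq S$, and $T_x$ is the dual region of a system whose only solution is $x$. Also $T_{tx}=tT_x$ for $t>0$. By Lemma 1, $(C_2)$ therefore holds if and only if every $T_x$ is convex.

For $x\neq0$, the function $\nabla p(y)x$ vanishes on exactly two rays and has opposite signs on the two sectors between them. If $T_x$ and $T_{-x}$ are convex, both sectors are convex, so the two rays are opposite. If this holds for all $x$, then $\nabla p(-y)$ is always a negative multiple of $\nabla p(y)$. By Euler's identity, $\log p(-y)-\log p(y)$ then has zero gradient. Being odd, this function vanishes. Thus symmetry of $p$ is necessary, and we assume it from now on.

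The set $T_x$ is now convex if and only if the positively homogeneous function $p(y)/(\nabla p(y)x)$ is convex on the half-plane where it is positive. This can be tested on lines $y(t)=e_0+te_1$ with $\det(e_0,e_1)=1$. For $x=\alpha e_0+\beta e_1$, put

$$P(t)=p(y(t)),\qquad w=P'/P,\qquad \sigma=\beta-\alpha t,\qquad z=\alpha+\sigma w.$$

The function to be tested is $1/z$. So $(C_2)$ says that, on every such line and for all $\alpha,\beta$, the function $1/z$ is convex wherever $z>0$. Note that at any fixed $t$ the map $(\alpha,\beta)\mapsto(z,\sigma)$ is a linear isomorphism.

Suppose that this condition holds. Choosing $z>0$ and $\sigma\ne0$ at a given point shows that, near that point, $w$ is Lipschitz and $w'$ has bounded variation. Hence $K=P''/P=w^2+w'$ has locally bounded variation. We have

$$z'=-zw+\sigma K,\qquad z''=-2zw'+\sigma K'.$$

Therefore, as measures on $\{z>0\}$,

$$(7)\qquad z^3(1/z)''=2z'^2-zz''=2Kz^2-(K'+4Kw)z\sigma+2K^2\sigma^2.$$

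This measure is nonnegative, and near any point $\sigma$ can be given either sign. So $K'$ has no singular part. Thus $K$ is locally absolutely continuous and $P$ is $C^2$. Using rational $\alpha,\beta$, we see that for almost every $t$ the right side of (7) is a positive semidefinite form in $(z,\sigma)$. This means that

$$(8)\qquad (K'+4Kw)^2\le16K^3\quad\text{almost everywhere}.$$

Conversely, if $K$ is locally absolutely continuous and satisfies (8), then (7) shows that $1/z$ is convex wherever $z>0$.

It remains to translate (8). From $\gamma=y/P$ we obtain

$$ds=dt/P^2,\qquad \kappa=P^3P''=P^4K,\qquad d\kappa/ds=P^6(K'+4Kw).$$

So (8) is the inequality $|d\kappa/ds|\le4\kappa^{3/2}$. By Gronwall's inequality, $\kappa$ then vanishes either everywhere or nowhere, and the former is impossible for a closed curve. For $\kappa>0$, absolute continuity together with this inequality is equivalent to (6). □

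REMARK 2. The ellipse centred at the origin which osculates the unit circle at $\gamma(s)$ has area $\pi\kappa(s)^{-1/2}$. So (6) says that this area changes by at most $4\pi$ times the area swept out. Up to sign, $(\kappa^{-1/2})'$ is the Cartan scalar $I$ of the norm [1], and (6) reads $|I|\le2$. Second derivatives of $F$ were not assumed: convexity of the dual regions forces the level curves to be $C^2$.

REMARK 3. The function $x_1^4+x_2^4$ fails $(C_2)$, since $\kappa$ vanishes on the axes. On the other hand, $x_1^4+x_1^2x_2^2+x_2^4$ has $(C_2)$. Indeed, on the line $(1,t)$, with $m=t^2/(1+t^2+t^4)$, we find $\kappa=\frac12+\frac94m$ and

$$(d\kappa/ds)^2=\tfrac{81}{4}\,m(1-2m-3m^2)\le9\left(\kappa-\tfrac12\right)\le16\kappa^3.$$

We now let the weights vary. The freedom to rescale the objective then disappears.

**THEOREM 3.3.** (All Weights). *Let $n\ge3$. Suppose that the functions $F_\lambda$, $\lambda>0$, are strictly pseudoconvex and are not all equivalent. Then every $F_\lambda$ has $(C_2)$ if and only if every $f_i$ is a convex quadratic.*

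PROOF: Sufficiency is in Lemma 1. Conversely, by Theorem 3.1 each $F_\lambda$ is equivalent to a convex quadratic. Fix $\lambda^0>0$ and consider the subspace

$$\Lambda=\{\lambda\in R^k:\ \nabla F_\lambda\wedge\nabla F_{\lambda^0}\equiv0\}.$$

As in the proof of Lemma 5, a positive $\lambda$ lies in $\Lambda$ exactly when $F_\lambda$ is equivalent to $F_{\lambda^0}$. So $\Lambda$ is a proper subspace. By Lemma 5, $F_\lambda$ is a convex quadratic for every positive $\lambda\notin\Lambda$. Each $f_i$ is a pointwise limit of these functions, and hence is a convex quadratic. □

**THEOREM 3.4.** (One Constraint). *Let $n\ge2$ and let $f$ be $C^2$. Suppose that each $F_\lambda$, $\lambda>0$, is strictly pseudoconvex and has a minimiser in $S$, and that these minimisers are not all equal. Then every $F_\lambda$ has $(C_1)$ if and only if every $f_i$ is a convex quadratic.*

PROOF: Again only necessity needs proof. Take positive weights $\lambda^0,\lambda^1$ with different minimisers. For $0\le t\le1$, put

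$$G_t=(1-t)F_{\lambda^0}+tF_{\lambda^1},\qquad E=G_1-G_0.$$

Let $c_t$ be the minimiser of $G_t$, and let $H_t$ be the Hessian of $G_t$ at $c_t$. We have

$$(9)\qquad \nabla G_t(c_s)=(t-s)\nabla E(c_s).$$

Here $\nabla E(c_s)\ne0$, since otherwise $c_s$ would minimise both $G_0$ and $G_1$. So the points $c_t$ are distinct. They also depend continuously on $t$: for $s$ near $t$, the function $G_s$ is larger on a given small sphere about $c_t$ than at its centre, so $c_s$ lies inside that sphere. By Lemma 2, $G_t$ is equivalent to $p_t(\cdot-c_t)^2$ for a gauge $p_t$.

First suppose that $H_t\ne0$. Dividing $\nabla G_t(c_t+\varepsilon v)$ by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $H_tv$ is a nonnegative multiple of $\nabla p_t(v)^T$ for all $v\neq0$. Thus $\nabla p_t(v)^T$ lies in the range of $H_t$ for all $v$ outside the kernel, and by continuity for all $v\ne0$. A nonzero $v$ in the kernel would then give $p_t(v)=\nabla p_t(v)v=0$, which is impossible. Hence $H_t$ is positive definite, and $G_t$ is equivalent to $(y-c_t)^TH_t(y-c_t)$.

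Next suppose that $H_t=0$ for some $t<1$. Let $s\downarrow t$ and put $v=c_s-c_t$. By compactness and homogeneity there is $\eta>0$ such that $\nabla p_t(v)v\ge\eta\,|\nabla p_t(v)|\,|v|$ for all $v\ne0$. With (9) this gives

$$\nabla E(c_s)v\le-\eta\,|\nabla E(c_s)|\,|v|.$$

So $E(c_s)-E(c_t)\le-\eta'|v|$ for some $\eta'>0$ and all $s>t$ close to $t$. On the other hand, (9) and $H_t=0$ give $s-t=o(|v|)$. Therefore the continuous function $s\mapsto E(c_s)$ has right derivative $-\infty$ at $t$. This cannot happen at every $t\in[0,1)$, for then $E(c_s)+Ms$ would be nonincreasing for every $M$.

Consequently $H_t\ne0$ for some $t$, and by continuity on a nondegenerate closed interval. The functions $G_t$ at the ends of this interval have different minimisers, so they are not equivalent. By Lemma 5 both are quadratics, and hence so is $F_{\lambda^1}$. Having a minimiser in $S$, it is convex.

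For fixed $\lambda^0$, the argument applies to every positive $\lambda^1$ outside the proper subspace $\{\lambda:\nabla F_\lambda(c_0)=0\}$. Passing to limits, each $f_i$ is a convex quadratic. □

REMARK 4. Theorem 3.4 fails for $C^1$ criteria. For

$$f_i=(x_1-i)^2+x_2^2+\max(x_2,0)^2,\qquad i=1,2,$$

every $F_\lambda$ has $(C_1)$ by Lemma 2.

When $F_\lambda=\frac12y^TAy+b^Ty$ is convex, the constraints of $(D)$ for fixed $\lambda$ become

$$Ay+b+B^T\mu=0,\qquad \mu\ge0,\qquad y^TAy+b^Ty+d^T\mu\le0,\qquad y\in S.$$

These are convex in $(y,\mu)$ jointly. We therefore have the following consequence.

**COROLLARY.** *Under the hypotheses of Theorem 3.3 or of Theorem 3.4, the set of dual feasible pairs $(y,\mu)$ is convex for every $\lambda>0$ and every feasible affine $g$ if and only if every $f_i$ is a convex quadratic.*

For the full region $Y(g)$, even quadratic criteria are not enough.

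**THEOREM 3.5.** (The Full Region). *Let $n\ge2$ and let each $f_i$ be strictly pseudoconvex. Suppose that $\nabla f(x)v>0$ for some $x\in S$ and some $v$. Then $Y(g)$ is convex for every feasible affine $g$ if and only if the $f_i$ are all equivalent and have $(C_2)$.*

PROOF: If the $f_i$ are equivalent, then $Y(g)=Y_{f_1}(g)$. By Lemma 1, it therefore suffices to show that convexity of all the regions forces equivalence.

Let $O$ be the nonempty open set of $x\in S$ at which $\nabla f(x)v>0$ for some $v$. Fix $x\in O$ and take a system $g$ whose only solution is $x$. By (1),

$$Y(g)=\{y\in S:\ \lambda^T\nabla f(y)(x-y)\ge0\ \text{ for some }\lambda>0\}.$$

For small $\varepsilon>0$, this set contains $x+\varepsilon v$ if $\nabla f_i(x)v<0$ for some $i$. It does not contain $x+\varepsilon v$ if $\nabla f(x)v>0$.

Suppose that two of the nonzero vectors $\nabla f_i(x)$ have different directions. The union of the half-spaces $\{v:\nabla f_i(x)v<0\}$ then has convex hull $R^n$. So the convex set $Y(g)$ contains a neighbourhood of $x$, a contradiction. Hence all the gradients have the same direction at each point of $O$.

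At a boundary point of $O$ in $S$, some $\nabla f_i$ must vanish. Otherwise the gradients would have a common direction there, and the point would belong to $O$. So $O$ has finitely many boundary points in $S$. Since $n\ge2$, it follows that $O$ contains all but finitely many points of $S$, and it contains every point at which no gradient vanishes.

Finally, if $c$ is a critical point of $f_i$, then $\nabla f_j(y)(y-c)>0$ for all $j$ and all $y\in O$. Hence $\nabla f_j(c)=0$ for all $j$, and the criteria are equivalent. □

REMARK 5. The restriction to affine constraints is needed for a positive answer even for $F=x_1^2+x_2^2$. With the convex constraint $(x_1-2)^2+2(x_2-2)^2\le1$, the dual region is an arc of the hyperbola

$$\mu\mapsto\left(\frac{2\mu}{1+\mu},\ \frac{4\mu}{1+2\mu}\right).$$

We have not classified planar objectives without a minimiser, or objectives which are pseudoconvex but not strictly so.

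## 4. APPLICATION

We turn to the fractional problem of [5], with linear constraints:

$$(FP)\qquad \text{minimise }\left[\frac{\phi_1(x)}{\psi(x)},\dots,\frac{\phi_k(x)}{\psi(x)}\right]\ \text{ subject to }\ Bx\le d,\quad x\in S.$$

We assume that

(i) each $\phi_i$ is differentiable, strictly convex and nonnegative on $S$, and

(ii) $\psi$ is differentiable, concave and positive on $S$.

For $t=F_\lambda(y)$, the function $\lambda^T\phi-t\psi$ is strictly convex, vanishes at $y$, and has gradient $\psi(y)\nabla F_\lambda(y)$ there. Hence each $F_\lambda$ is strictly pseudoconvex. The dual of $(FP)$ given in [5] is obtained from $(D)$ by rescaling $\mu$ and introducing auxiliary variables, so it has the same regions $Y_\lambda(g)$.

Let $n\ge3$, and suppose that the $F_\lambda$ are not all equivalent. By Theorem 3.3, these regions are all convex only when every ratio $\phi_i/\psi$ is itself a convex quadratic. For quadratic data we can decide the question one weight at a time.

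**THEOREM 4.1.** *Let $n\ge3$, let $\phi_1,\dots,\phi_k,\psi$ be quadratics satisfying* (i) *and* (ii)*, and fix $\lambda>0$. Then $Y_\lambda(g)$ is convex for every feasible affine $g$ if and only if $\psi=\alpha-\beta\lambda^T\phi$ for some constants $\alpha,\beta$.*

PROOF: Put $\Phi=\lambda^T\phi$. If $\psi=\alpha-\beta\Phi$, then concavity of $\psi$ gives $\beta\ge0$, and so $\alpha>0$. Since $\nabla F_\lambda=\alpha\nabla\Phi/\psi^2$, the function $F_\lambda$ is equivalent to $\Phi$, and Lemma 1 applies.

Conversely, by Theorem 3.1, $F_\lambda$ is equivalent to a nonconstant quadratic $q$. Near a noncritical point with $F_\lambda=t>0$, the level set of $F_\lambda$ is an open piece of the ellipsoid $\Phi-t\psi=0$, and $q$ is constant on this piece. A quadratic vanishing on an open piece of an ellipsoid is a multiple of its equation. Therefore $\Phi-t\psi$ lies in the span of $q$ and $1$. Using two values of $t$, we see that both $\Phi$ and $\psi$ lie in this span. As $\Phi$ is nonconstant, $\psi$ is an affine function of $\Phi$. □

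REMARK 6. In particular, let the denominator in Theorem 4.1 be affine and nonconstant. Then for every $\lambda>0$ there is a feasible pair of linear constraints whose dual region is nonconvex.
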